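# NP-Hardness of the Minimum Committee Problem for Linear Inequalities, Directly from Satisfiability

Claude

*Autonomous unpublished manuscript*

Let $a_1,\ldots,a_m$ be nonzero vectors in $\mathbb{Q}^n$, where $n>1$, and consider the possibly inconsistent system

$$(a_j,x)>0,\qquad j\in\mathbb{N}_m=\{1,\ldots,m\}.\tag{1}$$

A finite sequence of vectors in $\mathbb{Q}^n$ is a *committee* of system (1) if each inequality holds for more than half of its members. In particular, the members of a committee with one or two elements solve the whole system. Three vectors form a committee exactly when no inequality fails for two of them.

**Minimum committee of a system of linear inequalities (MCLE).** For a given system (1), produce a committee with as few members as possible, or report that there is none.

**Three-element committee (3-COMLE).** For a given system (1), decide whether it has a committee with three members.

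Khachai [1, Theorem 7] proved that MCLE is *NP*-hard (see also [2]). His argument rests on the *NP*-completeness of graph 3-colorability. Together with the standard proof of that fact [3], it forms the chain

$$\text{SAT}\to\text{3-SAT}\to\text{GRAPH 3-COLORABILITY}\to\text{3-COMLE}\to\text{MCLE}.$$

Clauses are first split into short ones, each short clause is replaced by an auxiliary graph, and the resulting graph is converted into inequalities. Related hardness results are known for two-layer threshold networks with a fixed output unit [4] and for affine separating committees in fixed dimension greater than one [5].

In this note, the first three reductions are replaced by a single one. It writes down one inequality for each literal, one for each clause, and the inequality $t>0$. No clause is split and no graph is built. The work of the clause gadgets is done by the fact that a mean of numbers greater than $t$ is greater than $t$. The only external result needed for *NP*-hardness is Cook's theorem. The same system, unchanged, also proves the hardness of the affine separation problem [1, Proposition 7]. The simplification concerns the complete argument from Cook's theorem; Remark 2 compares it with Khachai's step taken alone.

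**Theorem 1** (Khachai [1]). *The MCLE problem, with the dimension $n$ part of the input, is NP-hard.*

The proof starts from the following problem.

**Satisfiability (SAT).** The input consists of clauses $C_1,\ldots,C_r$, each a set of literals $p_i$ or $\neg p_i$ in Boolean variables $p_1,\ldots,p_d$. Decide whether some truth assignment makes at least one literal true in every clause.

**Theorem 2** (Cook [6]). *The SAT problem is NP-complete.*

Given an instance of SAT, introduce a new variable $p_0$. For $x=(x_0,\ldots,x_d)\in\mathbb{Q}^{d+1}$ and a literal $\ell$, put $\ell(x)=x_i$ if $\ell=p_i$ and $\ell(x)=-x_i$ if $\ell=\neg p_i$. Let $\mu_j(x)$ be the arithmetic mean of $\ell(x)$ over $\ell\in C_j\cup\{p_0\}$. Consider the following system in the unknowns $(x,t)\in\mathbb{Q}^{d+2}$:

$$\begin{aligned}
&t>0,\\
&\ell(x)>t&&\text{for every literal }\ell\text{ in }p_0,\ldots,p_d,\\
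&\mu_j(x)<t&&\text{for every }j\in\mathbb{N}_r.
\end{aligned}\tag{2}$$

Each inequality is strict and homogeneous and has a nonzero coefficient of $t$. Hence (2) is a system of the form (1). It can be written down in polynomial time.

**Proposition 1.** *The clauses $C_1,\ldots,C_r$ are simultaneously satisfiable if and only if system* (2) *has a three-element committee.*

**Proof.** Take a satisfying assignment, make $p_0$ false, and encode the result as $x\in\{-1,1\}^{d+1}$, with $1$ standing for true. Each set $C_j\cup\{p_0\}$ contains a true literal and a false one, so $|\mu_j(x)|<1$. Choose a rational $t\in(0,1)$ greater than all the $|\mu_j(x)|$. Then

$$(x,t),\qquad(-x,t),\qquad(0,-1)$$

is a committee. Indeed, the first two members satisfy $t>0$ and all the clause inequalities. Each literal inequality holds for one of the first two members and for the third.

Conversely, take a three-element committee. Each inequality fails for at most one member, so some member $(x,t)$ satisfies both $t>0$ and $-x_0>t$. Declare $p_i$ true exactly when $x_i>0$; thus $p_0$ is false. Every false literal has $\ell(x)\le 0<t$, so its inequality fails for this member and therefore holds for both of the others. If all literals of some $C_j$ were false, averaging over $C_j\cup\{p_0\}$ would give $\mu_j(x')>t'$ for both other members $(x',t')$. The $j$th clause inequality would then fail twice, which is impossible. Hence the assignment satisfies every clause. ∎

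**Proof of Theorem 1.** The inequalities $t>0$, $x_0>t$, and $-x_0>t$ are incompatible, so every committee of (2) has at least three members. By Proposition 1, the clauses are satisfiable exactly when the answer to MCLE for system (2) is a committee with three members. Theorem 2 completes the proof. ∎

**Remark 1.** The reduction combines several earlier ideas.

- The observation that inequalities violated by one member of a three-element committee hold for the other two, and can be added there, underlies Khachai's reduction [1, 2].
- Representing literals by opposite unit vectors, and obtaining two hyperplanes from an assignment and its negation, goes back to Megiddo's work on separation by two hyperplanes [7]. Blum and Rivest [8] use a related encoding of set splitting.
- Adjoining one common new variable to every clause is the standard passage from satisfiability to its not-all-equal version.

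The contribution here is to combine them into the single system (2) with the short verification above.

**Remark 2.** For a graph $(V,E)$, Khachai's step amounts to the system

$$x_v<0\quad(v\in V),\qquad x_u+x_v>0\quad(\{u,v\}\in E).\tag{3}$$

A proper 3-coloring yields a committee: for each color, take the vector equal to $2$ on the vertices of that color and to $-1$ elsewhere. Conversely, given a three-element committee, color $v$ with the index of a member such that $x_v<0$ holds for both of the others. The inequality of a monochromatic edge would fail twice, so the coloring is proper.

This step alone is slightly shorter than the proof of Proposition 1, so a reader who takes the hardness of 3-colorability for granted saves no length. The gain is that an argument of about the same size dispenses with that theorem and the two reductions behind it. System (3) also gives the refinement in [1, Remark 3], namely, hardness for $a_j\in\{-1,0,1\}^n$ with $(a_j,a_j)\le2$. That refinement is not part of Theorem 1, and no simplification of it is claimed here.

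We now turn to separation. An *affine separating committee* for finite sets $A,B\subset\mathbb{Q}^n$ is a committee of the following system in the unknowns $(\beta,\gamma)\in\mathbb{Q}^{n+1}$:

$$(\beta,a)+\gamma>0\quad(a\in A),\qquad(\beta,b)+\gamma<0\quad(b\in B).\tag{4}$$

**Minimum affine separating committee (MADC).** For given $A$ and $B$, produce an affine separating committee with as few members as possible, or report that there is none.

**Three-element affine separating committee (3-ADC).** For given $A$ and $B$, decide whether some affine separating committee has three members.

**Corollary 1** (cf. [1, Remark 3 and Proposition 7]). *When the dimension is part of the input, MADC is NP-hard, and* 3-*COMLE and* 3-*ADC are NP-complete.*

**Proof.** Let $e_0,\ldots,e_d$ be the standard basis of $\mathbb{Q}^{d+1}$, and define $b_j$ by $\mu_j(x)=(b_j,x)$. Put

$$A=\{\pm e_0,\ldots,\pm e_d\},\qquad B=\{0,b_1,\ldots,b_r\}.$$

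With $(\beta,\gamma)=(x,-t)$, system (4) is precisely system (2). All the hardness assertions therefore follow from Proposition 1 and the proof of Theorem 1.

For membership in *NP*, let the certificate assign to each inequality two of the indices $1,2,3$, naming members that must satisfy it. It remains to check that the three resulting subsystems are consistent. By homogeneity, each inequality $(a,x)>0$ can be replaced by $(a,x)\ge1$. The consistency of a finite system of nonstrict rational linear inequalities is decidable in polynomial time [9]. ∎

## REFERENCES

1. M. Yu. Khachai, "Computational Complexity of the Minimum Committee Problem and Related Problems," Dokl. Math. **73** (1), 138–141 (2006).
2. M. Yu. Khachay, "On the Computational Complexity of the Minimum Committee Problem," J. Math. Model. Algorithms **6**, 547–561 (2007).
3. M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some Simplified NP-Complete Graph Problems," Theor. Comput. Sci. **1**, 237–267 (1976).
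4. C. Kuhlmann, "Hardness Results for General Two-Layer Neural Networks," in *Proceedings of the 13th Annual Conference on Computational Learning Theory* (2000).
5. M. Khachay and M. Poberii, "Complexity and Approximability of Committee Polyhedral Separability of Sets in General Position," Informatica **20** (2), 217–234 (2009).
6. S. A. Cook, "The Complexity of Theorem-Proving Procedures," in *Proceedings of the 3rd ACM Symposium on Theory of Computing* (1971), pp. 151–158.
7. N. Megiddo, "On the Complexity of Polyhedral Separability," Discrete Comput. Geom. **3**, 325–337 (1988).
8. A. L. Blum and R. L. Rivest, "Training a 3-Node Neural Network Is NP-Complete," Neural Networks **5**, 117–127 (1992).
9. L. G. Khachiyan, "A Polynomial Algorithm in Linear Programming," Soviet Math. Dokl. **20**, 191–194 (1979).
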